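# A Short Proof That the SDP and Spectral Relaxations of the Normalized Cut Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized cut of a graph can be relaxed to an eigenvalue problem or to a semi-definite program (SDP). De Bie and Cristianini (2006, Theorem 6) showed that their SDP relaxation returns the spectral solution in the limit where a balance parameter becomes infinite. Their proof passes through an eigenbasis, a Schur complement, a limiting SDP, its dual, and the Karush-Kuhn-Tucker (KKT) conditions.

We give a proof that needs none of these. After centering, every feasible matrix is an average of outer products of vectors that are feasible for the spectral relaxation. Conversely, bending the spectral solution onto a large circle gives a feasible matrix of rank at most two. This determines both the optimal value and the form of the solution, and it shows exactly in which sense the limit holds.

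**Keywords:** normalized graph cut, semi-definite programming, spectral relaxation, centering, spherical embedding

## 1. Introduction

Consider $n\ge 2$ data points with a symmetric, entrywise nonnegative affinity matrix $\mathbf A$, none of whose rows is zero. The normalized cut (NCut) problem asks for a split of the points into two balanced groups with little affinity between them.

**The theorem** Shi and Malik (2000) relax this problem to one whose unknown is a vector. De Bie and Cristianini (2006) relax it to an SDP whose unknown is a matrix with constant diagonal. Their main theorem, Theorem 6, says that the diagonal constraints gain nothing: the SDP solution is the scaled outer product of the spectral solution, plus terms that involve the all-ones vector.

**The idea** A constant diagonal means that the data are embedded on a sphere. The SDP leaves the radius free, and a very large sphere is almost flat. The spectral embedding, which lies on a line, can therefore be moved onto a circle at arbitrarily small cost.

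### 1.1 Earlier Proofs and Related Constructions

The only proof of the theorem that we know of is in Appendix A of De Bie and Cristianini (2006). The ingredients of ours are familiar from other settings.

Weighted centering is classical in distance geometry (see Gower, 1985). The centered label matrix also appears in Table 1 of De Bie and Cristianini (2006), though not in their proof. It is standard that a vector relaxation *without* equal-norm constraints or triangle inequalities is the eigenvalue problem (Orecchia and Vishnoi, 2010, Section 2.2; Trevisan, 2013, Section 2). Our averaging step is the usual argument for this.

It is also known that Euclidean distance matrices are limits of spherical ones without always being spherical (see Alfakih and Wolkowicz, 2002). One route to the approximation is the positive definiteness of the Gaussian kernel (Schoenberg, 1938). We instead equalize norms by adding one coordinate, a device used for example by Bachrach et al. (2014) for inner product search.

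What we contribute is the reduction of the whole theorem to these elementary operations. The proof invokes none of the results just cited.

### 1.2 Paper Outline

- Section 2 recalls the two relaxations, states and proves the theorem, and compares the statement and the proof with the original ones.
- Section 3 applies the argument to the cascade of weaker relaxations, which includes Theorem 2 of De Bie and Cristianini (2006), and to the SDP with a bounded balance parameter.

## 2. Two Relaxations of the Normalized Cut and Their Equivalence

A nonconstant label vector $\mathbf y\in\{-1,1\}^n$, whose two classes have total degrees $s_+$ and $s_-$, has NCut cost $\frac{s}{4s_+s_-}\mathbf y'\mathbf L\mathbf y$. The notation is collected in Table 1.

| Symbol | Definition | Useful identities |
|---|---|---|
| $\mathbf d$, $\mathbf D$ | $\mathbf A\mathbf 1$, $\operatorname{diag}(\mathbf d)$ | $\mathbf D\mathbf 1=\mathbf d$, $\ \mathbf D\succ\mathbf 0$ |
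| $s$ | $\mathbf d'\mathbf 1$ | $s=s_++s_-$ |
| $\mathbf L$ | $\mathbf D-\mathbf A$ | $\mathbf L\mathbf 1=\mathbf 0$ |
| $\mathbf P$ | $\mathbf I-\mathbf 1\mathbf d'/s$ | $\mathbf P\mathbf 1=\mathbf 0$, $\ \mathbf P'\mathbf d=\mathbf 0$, $\ \mathbf P'\mathbf L\mathbf P=\mathbf L$, $\ \mathbf P'\mathbf D\mathbf P=\mathbf D-\mathbf d\mathbf d'/s$ |

Table 1: Notation. A prime denotes transposition and $\langle\cdot,\cdot\rangle$ is the trace inner product. The matrix $\mathbf P$ subtracts from a vector its degree-weighted mean.

### 2.1 The Spectral Relaxation

The relaxation of Shi and Malik (2000) is

$$
\textbf{Spectral}\ \left\{\begin{array}{rl}
\min_{\mathbf v} & \mathbf v'\mathbf L\mathbf v\\
\text{s.t.} & \mathbf v'\mathbf D\mathbf v=1,\quad \mathbf d'\mathbf v=0 .
\end{array}\right.
$$

We write $\sigma_2$ for its minimum and $\widetilde{\mathbf y}$ for a minimizer. These are the second eigenvalue and a corresponding eigenvector of $\mathbf L\mathbf v=\sigma\mathbf D\mathbf v$, but the proof uses only their definition as minimum and minimizer.

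### 2.2 The SDP Relaxation

The relaxation of De Bie and Cristianini (2006), with $\boldsymbol\Gamma$ in place of their $\widehat{\boldsymbol\Gamma}$, is

$$
\textbf{SDP}\ \left\{\begin{array}{rl}
\inf_{\boldsymbol\Gamma,q} & \langle\boldsymbol\Gamma,\mathbf L\rangle/s\\
\text{s.t.} & \boldsymbol\Gamma\succeq\mathbf 0,\quad \operatorname{diag}(\boldsymbol\Gamma)=q\mathbf 1,\quad \mathbf d'\boldsymbol\Gamma\mathbf d/s^2=q-1 .
\end{array}\right.
$$

A label vector $\mathbf y$ gives the feasible point $q=s^2/(4s_+s_-)$, $\boldsymbol\Gamma=q\mathbf y\mathbf y'$, whose cost is the NCut cost of $\mathbf y$.

The infimum need not be attained. We therefore describe *minimizing sequences*, that is, sequences of feasible pairs $(\boldsymbol\Gamma,q)$ whose costs tend to the infimum. The sequence index is suppressed.

### 2.3 The Equivalence Theorem

Theorem 6 of De Bie and Cristianini (2006) states that the solution of **SDP** is

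$$
\mathbf F(q)=s\widetilde{\mathbf y}\widetilde{\mathbf y}'+(q-1)\mathbf 1\mathbf 1'+\mathbf m\mathbf 1'+\mathbf 1\mathbf m'\qquad\text{with } q\to\infty,
$$

where $\mathbf m$ is such that $\operatorname{diag}(\mathbf F(q))=q\mathbf 1$ and $\mathbf m'\mathbf d=0$. The first condition means $m_i=(1-s\widetilde y_i^{\,2})/2$, and the second then follows from $\widetilde{\mathbf y}'\mathbf D\widetilde{\mathbf y}=1$. With the limit made explicit, the result reads as follows.

**Theorem 1** *Let $\widetilde{\mathbf y}$ be any solution of the spectral relaxation.*

*(a) The infimum of the SDP is $\sigma_2$, and there is a minimizing sequence with $q\to\infty$ and $\boldsymbol\Gamma-\mathbf F(q)\to\mathbf 0$.*

*(b) If $\widetilde{\mathbf y}$ is unique up to sign, every minimizing sequence satisfies $\boldsymbol\Gamma-\mathbf F(q)\to\mathbf 0$.*

*(c) If in addition $\widetilde{\mathbf y}$ has at least three distinct entries, every minimizing sequence satisfies $q\to\infty$.*

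**Proof** *Centering.* Put $\mathbf G=\mathbf P\boldsymbol\Gamma\mathbf P'/s$. By Table 1, the cost of $\boldsymbol\Gamma$ is $\langle\mathbf G,\mathbf L\rangle$, and if $\operatorname{diag}(\boldsymbol\Gamma)=q\mathbf 1$ then $\langle\mathbf G,\mathbf D\rangle=q-\mathbf d'\boldsymbol\Gamma\mathbf d/s^2$. So the last constraint of **SDP** can be replaced by $\langle\mathbf G,\mathbf D\rangle=1$.

For a feasible pair, multiplying out $\mathbf P\boldsymbol\Gamma\mathbf P'$ gives

$$
\boldsymbol\Gamma=s\mathbf G+(q-1)\mathbf 1\mathbf 1'+\mathbf h\mathbf 1'+\mathbf 1\mathbf h',\qquad \mathbf h=\boldsymbol\Gamma\mathbf d/s-(q-1)\mathbf 1, \tag{1}
$$

and the diagonal of (1) shows that $h_i=(1-sG_{ii})/2$. Thus (1) is the formula for $\mathbf F(q)$ with $\mathbf G$ in place of $\widetilde{\mathbf y}\widetilde{\mathbf y}'$. To prove $\boldsymbol\Gamma-\mathbf F(q)\to\mathbf 0$, it therefore suffices to prove $\mathbf G\to\widetilde{\mathbf y}\widetilde{\mathbf y}'$.

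*Averaging.* For every feasible pair, $\mathbf G$ belongs to

$$
\mathcal K=\{\mathbf G\succeq\mathbf 0:\ \mathbf G\mathbf d=\mathbf 0,\ \langle\mathbf G,\mathbf D\rangle=1\},
$$

which is compact because $\mathbf D\succ\mathbf 0$. Any $\mathbf G\in\mathcal K$, being positive semi-definite, can be written as $\sum_k\alpha_k\mathbf v_k\mathbf v_k'$ with $\alpha_k>0$ and with each $\mathbf v_k$ scaled so that $\mathbf v_k'\mathbf D\mathbf v_k=1$. Then $\sum_k\alpha_k=\langle\mathbf G,\mathbf D\rangle=1$. Also $\sum_k\alpha_k(\mathbf d'\mathbf v_k)^2=\mathbf d'\mathbf G\mathbf d=0$, so each $\mathbf v_k$ is feasible for **Spectral**. Hence

$$
\langle\mathbf G,\mathbf L\rangle=\sum_k\alpha_k\,\mathbf v_k'\mathbf L\mathbf v_k\ \ge\ \sigma_2, \tag{2}
$$

with equality exactly when every $\mathbf v_k$ solves **Spectral**.

*Bending.* For $r\ge\max_i|\widetilde y_i|$ let $z_i=\sqrt{r^2-\widetilde y_i^{\,2}}$, so that the points $(\widetilde y_i,z_i)$ lie on a circle of radius $r$. With $\mathbf w=\mathbf P\mathbf z$ and $c=1+\mathbf w'\mathbf D\mathbf w$, set

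$$
\boldsymbol\Gamma=\frac sc\,(\widetilde{\mathbf y}\widetilde{\mathbf y}'+\mathbf z\mathbf z'),\qquad q=\frac{sr^2}{c}. \tag{3}
$$

Then $\boldsymbol\Gamma\succeq\mathbf 0$ and $\operatorname{diag}(\boldsymbol\Gamma)=q\mathbf 1$. Since $\mathbf P\widetilde{\mathbf y}=\widetilde{\mathbf y}$, we have $\mathbf G=(\widetilde{\mathbf y}\widetilde{\mathbf y}'+\mathbf w\mathbf w')/c$ and $\langle\mathbf G,\mathbf D\rangle=1$. So the pair is feasible.

Let $r\to\infty$. From $0\le r-z_i\le\widetilde y_i^{\,2}/r$ we get $\mathbf w=\mathbf P(\mathbf z-r\mathbf 1)\to\mathbf 0$. Hence $c\to1$, $q\to\infty$ and $\mathbf G\to\widetilde{\mathbf y}\widetilde{\mathbf y}'$, and the cost tends to $\sigma_2$. Together with (2), this proves (a).

Under the hypothesis of (b), equality holds in (2) only at $\mathbf G=\widetilde{\mathbf y}\widetilde{\mathbf y}'$. Along a minimizing sequence this is then the only limit point of $\mathbf G$ in the compact set $\mathcal K$. So $\mathbf G\to\widetilde{\mathbf y}\widetilde{\mathbf y}'$, which proves (b).

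For (c), suppose that $q$, which is nonnegative, has a finite limit point $q_0$. By (b), $\mathbf F(q_0)\succeq\mathbf 0$. Any $\mathbf u$ orthogonal to $\mathbf 1$ and $\widetilde{\mathbf y}$ has $\mathbf u'\mathbf F(q_0)\mathbf u=0$, and therefore $\mathbf 0=\mathbf F(q_0)\mathbf u=(\mathbf m'\mathbf u)\mathbf 1$. It follows that $\mathbf m=a\mathbf 1+b\widetilde{\mathbf y}$ for some $a,b$. Every entry of $\widetilde{\mathbf y}$ is then a root of the quadratic equation $(1-st^2)/2=a+bt$, which contradicts the hypothesis of (c). ■

### 2.4 Discussion

#### 2.4.1 Is Anything Lost in the Restatement?

Part (a) establishes the original formula for every graph and every spectral solution. Parts (b) and (c) show that there is no other way to approach the optimum. The next three remarks show that neither their hypotheses nor the limit can be dropped.

**Remark 2** *If $\widetilde{\mathbf y}$ is not unique up to sign, the conclusion of (b) is false.* That conclusion forces $\mathbf G\to\mathbf P\mathbf F(q)\mathbf P'/s=\widetilde{\mathbf y}\widetilde{\mathbf y}'$, whereas (3) applied to another spectral solution gives another limit.

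The proof still describes all solutions. The limit points of $\mathbf G$ along minimizing sequences are exactly the convex combinations $\mathbf Y$ of matrices $\mathbf v\mathbf v'$ with $\mathbf v$ solving **Spectral**. One inclusion is the equality case of (2). For the other, repeat the bending step with $\mathbf Y$ in place of $\widetilde{\mathbf y}\widetilde{\mathbf y}'$ and $Y_{ii}$ in place of $\widetilde y_i^{\,2}$. The matrix $\boldsymbol\Gamma$ is recovered from (1).

**Remark 3** *If $\widetilde{\mathbf y}$ has only two distinct entries, the conclusion of (c) is false.* In this case $\widetilde{\mathbf y}=a\mathbf 1+b\mathbf y$ for a label vector $\mathbf y$, so $\widetilde{\mathbf y}=b\mathbf P\mathbf y$. The pair $q=sb^2$, $\boldsymbol\Gamma=q\mathbf y\mathbf y'$ has $\mathbf G=\widetilde{\mathbf y}\widetilde{\mathbf y}'$. It is thus feasible and optimal with $q$ finite.

**Remark 4** *If $\widetilde{\mathbf y}$ has at least three distinct entries, $\mathbf F(q)$ is infeasible for every finite $q$.* The proof of (c) shows that it is not positive semi-definite. For example, the path on three vertices with unit weights has $\widetilde{\mathbf y}=(1,0,-1)'/\sqrt2$ and

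$$
\mathbf F(q)=\begin{pmatrix}q&q-1&q-4\\ q-1&q&q-1\\ q-4&q-1&q\end{pmatrix},\qquad \det\mathbf F(q)=-8\quad\text{for all }q .
$$

#### 2.4.2 What Has Become Simpler?

The original proof rewrites the SDP in a full generalized eigenbasis and takes a Schur complement. It sends one matrix entry to infinity inside a constraint, forms and solves the dual of the resulting program, and recovers the primal solution from two KKT conditions.

Here the shape of the solution is the identity (1), valid at every feasible point. The lower bound (2) says that an average is at least a minimum. The limit is carried by the explicit feasible points (3) and comes down to $r-\sqrt{r^2-t^2}\to0$.

De Bie and Cristianini also mention, without details, that their formula could be verified by substitution. By Remark 4, substitution alone does not in general give a feasible point. It has to be supplemented by nearby feasible points and a lower bound, which (3) and (2) provide.

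A further proof could be assembled from the results of Section 1.1. It would translate the SDP into distance matrices, establish the density of the spherical ones, and translate back. Formula (3) replaces all three stages with one square root.

## 3. Implications Beyond the Basic Relaxation

De Bie and Cristianini (2006) also study a looser and a tighter variant of **SDP**. The same argument applies to both.

### 3.1 The Cascade of Relaxations

The cascade replaces the diagonal constraint by $\mathbf W'\operatorname{diag}(\boldsymbol\Gamma)=q\mathbf W'\mathbf 1$ for a fixed matrix $\mathbf W$. Their Theorem 2 treats $\mathbf W=\mathbf d$, and they mention an analogue of Theorem 6 for the cascade without proof.

**Corollary 5** *If $\mathbf d$ is in the column space of $\mathbf W$, the infimum of this relaxation is $\sigma_2$. If $\widetilde{\mathbf y}$ is unique up to sign, every minimizing sequence has the form (1) with $\mathbf G\to\widetilde{\mathbf y}\widetilde{\mathbf y}'$. For $\mathbf W=\mathbf d$ the infimum is attained at $\boldsymbol\Gamma=s\widetilde{\mathbf y}\widetilde{\mathbf y}'$, $q=1$.*

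**Proof** Identity (1) does not use the diagonal constraint. The membership $\mathbf G\in\mathcal K$ uses it only through $\mathbf d'\operatorname{diag}(\boldsymbol\Gamma)=qs$, which still holds. The points (3) remain feasible. The value and the convergence of $\mathbf G$ therefore follow as before, and the last claim is checked by substitution. ■

### 3.2 A Bounded Balance Parameter

The tighter variant adds a constraint $q\le Q$. The bending step limits how much this can gain.

**Corollary 6** *Let $\kappa=s\max_i\widetilde y_i^{\,2}$. For $Q\ge\kappa$, the SDP with the added constraint $q\le Q$ attains its minimum, which lies between $\sigma_2$ and $\sigma_2+2\kappa/Q$.*

**Proof** The feasible set is compact, and it contains the point (3) with $r^2=Q/s$ because $c\ge1$. Since $\mathbf P'\mathbf D\mathbf P\preceq\mathbf D$,

$$
\mathbf w'\mathbf D\mathbf w\le\sum_i d_i(r-z_i)^2\le\frac1{r^2}\sum_i d_i\widetilde y_i^{\,4}\le\frac\kappa Q .
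$$

The identities $\mathbf v'(\mathbf D\pm\mathbf A)\mathbf v=\frac12\sum_{i,j}A_{ij}(v_i\pm v_j)^2$ give $\mathbf 0\preceq\mathbf L\preceq2\mathbf D$. So the cost $(\sigma_2+\mathbf w'\mathbf L\mathbf w)/c$ of this point is at most $\sigma_2+2\kappa/Q$. The lower bound is (2). ■

In particular, the minimizers of the bounded problems form a minimizing sequence for **SDP** as $Q\to\infty$, and Theorem 1 applies to them.

## 4. Conclusions

The equivalence of the two relaxations follows from centering, averaging and bending. Centering turns each feasible matrix into an average over the spectral feasible set, and bending shows that the constant diagonal costs nothing when the radius is free. The same steps handle repeated eigenvalues, the cascade of relaxations, and a bounded balance parameter.
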